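# On the nowhere smooth dependence of stochastic gradient descent on its step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the expected loss is strongly convex, stochastic gradient descent (SGD) follows a diffusion uniformly in time, even if the random losses are not convex. We ask what is lost with their convexity, and show that smoothness in the step size can fail everywhere. For a model with six analytic losses, and every sampling weight outside a set of Hausdorff dimension zero, the long-run loss of SGD is $C^\infty$ on no interval of step sizes. Near the step size $\eta$, its typical number of derivatives is of exact order $1/\eta$. The long-run loss of the diffusion is real analytic. Moreover, any model with strongly convex expected loss becomes nowhere smooth when our six losses are mixed into it in almost any proportion, however small. The main tool is subharmonicity in the sampling weights.

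## 1 Introduction

Stochastic gradient descent minimizes an expected loss $f(x)=\mathbb Ef(x;\xi)$, $x\in\mathbb R^d$, by following the gradient of one random loss at a time. With constant step size $\eta$ and independent samples $\xi_n\sim\nu$, the iteration is
$$X_{n+1}=X_n-\eta\nabla f(X_n;\xi_n).\tag{1.1}$$
Write $\mathcal S\varphi(x)=\mathbb E\varphi(x-\eta\nabla f(x;\xi))$ for its transition operator and $U^n=\mathcal S^n\varphi$. In our setting the chain has a stationary law $\pi_\eta$, and we study
$$F(\eta)=\pi_\eta(\varphi)=\lim_{n\to\infty}U^n(x).\tag{1.2}$$
For $\varphi=f$ we call $F$ the *long-run loss*. Its dependence on $\eta$ matters when one extrapolates in the step size [5] or differentiates through training to tune it [16].

A standard continuous model of (1.1) is the diffusion approximation [10, 15]
$$dX=-\nabla\Big(f+\frac\eta4|\nabla f|^2\Big)dt+\sqrt{\eta\Sigma}\,dW,\qquad \Sigma=\operatorname{Cov}\nabla f(x;\xi).\tag{1.3}$$
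Feng, Gao, Li, Liu and Lu [7] obtained a uniform-in-time expansion of $U^n$ when every random loss is strongly convex. Li and Wang [14] required strong convexity of $f$ only. They proved that (1.3), with $\Sigma$ cut off far from the origin, has weak error $O(\eta^2)$ for all time. Related estimates for Gaussian noise are in [2]. These results suggest that convexity of the individual losses is irrelevant for small steps. This leads to our question: *if only the expected loss is strongly convex, is the long-run loss still a smooth function of the step size?*

Earlier work on SGD gives expansions at $\eta=0$ [5, 7] and first derivatives in a parameter when every loss is strongly convex [11]. For iterated function systems that contract on average, Fu [8] studies differentiability of stationary averages and constructs special test functions for which it fails at a given parameter. The closest mechanism to ours is Halperin's argument for random matrix products [20], extended by Bezerra and Duarte [1]. It uses positivity of the density of states to limit Hölder exponents below one. Here $F$ has at least of order $1/\eta$ derivatives. At that order, positivity of $\pi_\eta$ does not prevent the many overlapping singularities from cancelling.

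In this paper we answer the question in the negative. For the random losses
$$f(x;\xi)=\tfrac12|x|^2-\zeta x_1-i\log(1+x_1^2),\qquad \xi=(i,\zeta)\in\{0,1\}\times\{-1,0,1\},\tag{1.4}$$
and all but a zero-dimensional set of values of $\mathbb P(\zeta\ne0)$, the long-run loss is $C^\infty$ on no subinterval of $(0,1/4)$. We determine the order of its typical local regularity, and show that the phenomenon spreads to every other model under almost every small contamination. To exclude cancellation, we locate a singularity in one Taylor coefficient of $F$ with respect to a sampling weight. Potential theory then transfers it to almost all weights.

Several ingredients are borrowed. Analyticity in the weights goes back to Peres [17] for Lyapunov exponents, and our perturbation argument is of the type in [12]. The critical exponent is that of Kesten [13] and Derrida and Hilhorst [3].

Section 2 gives a lower bound on the regularity and the transfer principle. Section 3 states and proves the main results. Section 4 compares them with the diffusion approximation and with expansions at $\eta=0$.

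## 2 Setup and auxiliary results

Fix $K=\overline{B(0,R)}$ with $R\ge2$. A *model* is a law $\nu$ of random losses satisfying the following assumption. All test functions are smooth.

**Assumption 1.** There are $\mu,M,\eta_0>0$ such that:

1. each $f(\cdot;\xi)$ is smooth, and $\sup_\xi\|f(\cdot;\xi)\|_{C^k(K)}<\infty$ for every $k$;
2. on $K$, we have $\nabla^2f\succeq\mu I$ and $\|\nabla^2f(\cdot;\xi)\|\le M$;
3. $\eta_0\le\mu/M^2$, and $x-\eta\nabla f(x;\xi)\in K$ whenever $x\in K$ and $0\le\eta\le\eta_0$.

**Remark 1.** Under the confinement condition of [14], large balls are invariant for small $\eta_0$ [14, Lemma 1]. All mixtures of two given models satisfy Assumption 1 with common constants.

For real $k\ge1$, set
$$m_k(\eta)=\sup_{x\in K,\,|v|=1}\mathbb E|v-\eta\nabla^2f(x;\xi)v|^k.$$
This is continuous in $\eta$, and $m_k^{1/k}$ is nondecreasing in $k$. The inequality $|v-\eta Hv|^2\le1-2\eta\,v\cdot Hv+\eta^2M^2$, valid for $\|H\|\le M$, and Hoeffding's lemma give
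$$m_2\le1-\mu\eta,\qquad m_k\le\exp(-k\eta\mu+k^2\eta^2M^2).\tag{2.1}$$

Let $[\psi]_a=\sup_{x\in K,|v|=1}|\partial_v^a\psi(x)|$. By polarization, $\|\psi\|_l=\sum_{a=0}^l[\psi]_a$ is equivalent to the $C^l(K)$ norm. The chain rule gives
$$[\mathcal S\psi]_a\le m_a[\psi]_a+C_a\eta\sum_{1\le j<a}[\psi]_j.\tag{2.2}$$
In particular $[\mathcal S^n\psi]_1\le m_1^n[\psi]_1$ with $m_1<1$. Thus there is a unique stationary law on $K$, and (1.2) holds.

We first record a lower bound, obtained by the usual argument of derivative decay.

**Proposition 1.** *Let $k\ge1$ be an integer and $\eta\in(0,\eta_0)$. If $m_k(\eta)<1$, in particular if $k\eta<\mu/M^2$, then $F$ is $C^k$ near $\eta$. If every random loss is convex on $K$, then $F\in C^\infty((0,\eta_0))$.*

*Proof.* On a compact interval $I$ around $\eta$, we have $m_a\le\theta<1$ for $1\le a\le k$. Differentiating $U^{n+1}=\mathcal SU^n$ gives $\partial_\eta^bU^{n+1}=\mathcal S\partial_\eta^bU^n+R_b^n$, where
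$$R_b^n(x)=\sum_{j=1}^b\binom bj\mathbb E\,(\nabla^j\partial_\eta^{b-j}U^n)(x-\eta\nabla f(x;\xi))\big[(-\nabla f(x;\xi))^{\otimes j}\big].$$
For $a\ge1$ and $a+b\le k$, put $A^n_{b,a}=\sup_I[\partial_\eta^bU^n]_a$. By (2.2),
$$A^{n+1}_{b,a}\le\theta A^n_{b,a}+C\sum A^n_{b',a'},$$
with the sum over admissible pairs preceding $(b,a)$ lexicographically. By induction, all these quantities decay exponentially in $n$. So does $\sup_{I\times K}|R_b^n|$ for $1\le b\le k$.

For such $b$ we have $\partial_\eta^bU^n=\sum_{j<n}\mathcal S^{n-1-j}R_b^j$. The $j$th term converges uniformly to $\pi_\eta(R_b^j)$, because $R^j_b$ is Lipschitz in $x$ uniformly on $I$. Hence $\partial_\eta^bU^n$ converges uniformly, and $F\in C^k(I)$.

For convex losses, $\eta\le1/M$ gives $\|I-\eta\nabla^2f(x;\xi)\|\le1$. Thus $m_k\le m_2<1$ for all $k\ge2$. ∎

For a continuous function $G$, define the local Hölder regularity and the centered differences by
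$$r(G,\eta)=\sup\{s:G\in C^s\text{ near }\eta\},\qquad \Delta_t^kG(\eta)=\sum_{j=0}^k(-1)^j\binom kjG\big(\eta+(\tfrac k2-j)t\big).$$
If $G\in C^s$ near $\eta_*$ and $s\le k$, then $|\Delta_t^kG(\eta)|\le Ct^s$ for all $\eta$ near $\eta_*$ and small $t>0$. Conversely, this bound with $s<k$ implies $r(G,\eta_*)\ge s$ [4, Chapter 2].

We now set up the transfer principle. Take two models $\nu_0,\nu_1$ and two test functions $\varphi_0,\varphi_1$. For $z\in[0,1]$, let $F(\eta,z)$ be the stationary average of $\varphi_z=(1-z)\varphi_0+z\varphi_1$ in the model $(1-z)\nu_0+z\nu_1$. Fix $\eta_*\in(0,\eta_0)$, an integer $l\ge2$ and $\rho>1$ such that both models satisfy
$$\rho\,m_j(\eta_*)<1,\qquad j=l-1,\ l.\tag{2.3}$$
By (2.1), one can always take $l=2$ and $\rho$ near $1$. Recall that countable unions of polar subsets of $\mathbb C$ are polar, and that polar sets have Hausdorff dimension zero. We write $|E|$ for outer Lebesgue measure.

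**Proposition 2.** *Near $(\eta_*,0)$ there is a convergent expansion $F(\eta,z)=\sum_{m\ge0}F_m(\eta)z^m$ with continuous coefficients. Suppose $r(F_m,\eta_*)<\sigma<\infty$ for some $m$, and let*
$$E_s=\{z\in[0,1]:r(F(\cdot,z),\eta_*)>s\}.$$

*(a) The set $\bigcap_sE_s$ is polar.*

*(b) $|E_s|\le Ce^{-cs/\sigma}$ for $s>0$, where $C,c>0$ depend only on $\rho$.*

*(c) If $s>\sigma$, then $|E_s\cap[0,\delta]|=o(\delta)$ as $\delta\downarrow0$.*

*Proof.* **Step 1: Complex weights.**

Let $\Omega=\{z\in\mathbb C:|z|+|1-z|<\rho\}$. With $\mathcal S^0,\mathcal S^1$ the two transition operators, put
$$\mathcal S_{\eta,z}=(1-z)\mathcal S^0+z\mathcal S^1,\qquad T_{\eta,z}\psi=\psi-\mathcal S_{\eta,z}\psi+\psi(0).$$
By (2.2) and (2.3), for $z\in\Omega$ and $\eta$ near $\eta_*$,
$$\|\psi\|_j\le C\big(\|T_{\eta,z}\psi\|_j+\|\psi\|_{j-1}\big),\qquad j=l-1,\ l.\tag{2.4}$$
The embedding $C^j(K)\subset C^{j-1}(K)$ is compact, so $T_{\eta,z}$ is semi-Fredholm on $C^j(K)$. The same holds with $t\mathcal S_{\eta,z}$ in place of $\mathcal S_{\eta,z}$ for $0\le t\le1$. Its index is therefore zero.

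For $z\in[0,1]$, integrating $T_{\eta,z}\psi=g$ against the stationary law shows that $\psi(0)$ is the stationary average of $g$. If $g=0$, then $\psi(0)=0$ and $[\psi]_1\le m_1[\psi]_1$, so $\psi=0$. Thus $T_{\eta,z}$ is invertible, and
$$F(\eta,z)=(T_{\eta,z}^{-1}\varphi_z)(0).\tag{2.5}$$
A holomorphic Fredholm family on a domain that is invertible at one point is invertible off a closed discrete set [6, Appendix C]. Hence $T_{\eta_*,z}$ is invertible on $C^{l-1}(K)$ off such a set $Z\subset\Omega$, and $Z\cap[0,1]=\emptyset$.

Let $Q\subset\Omega\setminus Z$ be compact. We claim that $\|\psi\|_l\le C_Q\|T_{\eta,z}\psi\|_l$ for $z\in Q$ and $\eta$ close enough to $\eta_*$. Otherwise there are $\eta_j\to\eta_*$, $z_j\to z\in Q$ and $\psi_j$ with $\|\psi_j\|_l=1$ and $\|T_{\eta_j,z_j}\psi_j\|_l\to0$. A subsequence converges in $C^{l-1}(K)$ to an element of $\ker T_{\eta_*,z}$. This element is nonzero by (2.4), which is impossible.

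So (2.5) extends $F(\eta,\cdot)$ holomorphically to any given relatively compact subdomain of $\Omega\setminus Z$, with a bound uniform for $\eta$ near $\eta_*$. This gives the expansion. Its coefficients are continuous by Vitali's theorem and Proposition 1.

**Step 2: A subharmonic function.**

Fix an integer $k>\sigma$. Since $r(F_m,\eta_*)<\sigma$, there are $\eta_j\to\eta_*$ and $t_j\downarrow0$ with $|\Delta_{t_j}^kF_m(\eta_j)|\ge t_j^\sigma$. Define
$$v_j(z)=\frac{\log|\Delta^k_{t_j}F(\cdot,z)(\eta_j)|}{\log(1/t_j)}.$$
On each relatively compact subdomain of $\Omega\setminus Z$, these functions are eventually subharmonic and bounded above by $o(1)$.

Let $u_k$ be the upper semicontinuous regularization of $\limsup_jv_j$. By the Brelot–Cartan theorem, $u_k$ is subharmonic and equals $\limsup_jv_j$ off a polar set [18, §3.4]. Since $u_k\le0$, it extends subharmonically across $Z$ [18, §3.6].

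For small $\delta>0$, Cauchy's inequality gives
$$t_j^\sigma\le\delta^{-m}\max_{|z|=\delta}|\Delta^k_{t_j}F(\cdot,z)(\eta_j)|.$$
If $u_k(0)<-\sigma$, Hartogs' lemma [18, §3.4] would give $v_j\le-\sigma'<-\sigma$ on a small disc for all large $j$. This contradicts the last inequality. Also, if $z\in E_s$ and $s\le k$, then $\limsup_jv_j(z)\le-s$. We have shown
$$u_k\le0,\qquad u_k(0)\ge-\sigma,\qquad E_s\setminus\{u_k\le-s\}\text{ is polar for }s\le k.\tag{2.6}$$

**Step 3: The exceptional sets.**

The function $\sum_{j:\,2^j>\sigma}2^{-j}u_{2^j}$ is subharmonic and finite at $0$, so it equals $-\infty$ only on a polar set. By (2.6), it equals $-\infty$ on $\bigcap_sE_s$ apart from a polar set. This proves (a).

For (b) and (c), take $k>\max(s,\sigma)$ and $u=u_k/\sigma$. The subharmonic functions on $\Omega$ with $u\le0$ and $u(0)\ge-1$ form a relatively compact subset of $L^1_{\rm loc}$ [9, Theorem 4.1.9]. On a fixed domain with $[0,1]\subset\Omega'\Subset\Omega$, the Riesz decomposition therefore reads
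$$u(z)=H(z)-\int_{\Omega'}\log\frac{\operatorname{diam}\Omega}{|z-w|}\,\chi(dw).$$
Here $H$ is harmonic, $\chi\ge0$, and both $\chi(\Omega')$ and $\sup_{[0,1]}|H|$ are at most some $A=A(\rho)$. Jensen's inequality gives $\int_0^1e^{-u/(2A)}dx\le C(\rho)$, and Markov's inequality gives (b).

Finally, $\delta^{-1}\int_0^\delta\big|\log|1-x/w|\big|\,dx$ tends to zero with $\delta$ for $w\ne0$. For $\delta\le1$ it is at most $C+\log^+(1/|w|)$, which is $\chi$-integrable because $u(0)$ is finite. Hence $\delta^{-1}\int_0^\delta|u(x)-u(0)|\,dx\to0$. Together with (2.6), this proves (c). ∎

## 3 Main theorem: nowhere smoothness in the step size

For $\epsilon\in[0,1]$, let $\nu_\epsilon$ be the law of the losses (1.4), with $i$ and $\zeta$ independent and
$$\mathbb P(i=1)=p:=\tfrac1{10},\qquad \mathbb P(\zeta=1)=\mathbb P(\zeta=-1)=\epsilon/2.$$
The expected loss $f(x)=\frac12|x|^2-p\log(1+x_1^2)$ does not depend on $\epsilon$.

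The function $\mathsf b(x)=2x/(1+x^2)$ satisfies $|\mathsf b|\le1$ and $-\frac14\le\mathsf b'\le2$. One step maps $x$ to $(1-\eta)x+\eta(\zeta+i\,\mathsf b(x_1))e_1$. So Assumption 1 holds with $\mu=\frac45$, $M=\frac54$ and $\eta_0=\frac14$. The assumptions of [14] hold as well. Moreover,
$$m_k(\eta)=(1-p)(1-\eta)^k+p(1+\eta)^k\le(1-p)e^{-k\eta}+pe^{k\eta}.\tag{3.1}$$
Let $\kappa(\eta)$ be the unique positive solution of $m_\kappa(\eta)=1$. It is continuous in $\eta$. From (3.1) and $p(5/4)^{12}>1$ we get $2/\eta<\kappa(\eta)<3/\eta$.

**Theorem 1.** *Let $\varphi$ be $f$ or $|x|^2/2$. Let $F(\eta,\epsilon)$ be its stationary average in the model $\nu_\epsilon$, and put $r(\eta,\epsilon)=r(F(\cdot,\epsilon),\eta)$.*

*(i) For every $\epsilon\in[0,1]$ outside a set of Hausdorff dimension zero, $F(\cdot,\epsilon)$ is $C^\infty$ on no open subinterval of $(0,1/4)$.*

*(ii) There are absolute constants $C,c>0$ such that, for all $\eta\in(0,1/4)$ and $t>0$,*
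$$\inf_\epsilon r(\eta,\epsilon)\ge1/\eta,\qquad \big|\{\epsilon\in[0,1]:r(\eta,\epsilon)>t/\eta\}\big|\le Ce^{-ct}.$$

*(iii) Let $\eta\in(0,1/4)$ and let $k\ge1$ be an integer. If $k<\kappa(\eta)$, then $F(\cdot,\epsilon)$ is $C^k$ near $\eta$ for every $\epsilon$. If $k>\kappa(\eta)$, the set of $\epsilon$ with this property has density zero at $0$.*

The same six losses destroy smoothness in any other model.

**Theorem 2.** *In each dimension there is a model $\nu_*$, supported on the losses (1.4), with the following property. Let $\nu$ be any model, and let $\eta_0$ be admissible for all mixtures of $\nu$ and $\nu_*$. For every $\delta\in[0,1]$ outside a set of Hausdorff dimension zero, the long-run loss of $(1-\delta)\nu+\delta\nu_*$ is $C^\infty$ on no open subinterval of $(0,\eta_0)$.*

We will apply Proposition 2 to $\nu_\epsilon=(1-\epsilon)\nu_0+\epsilon\nu_1$ and the coefficient $F_2$. This coefficient describes two kicks $\zeta\ne0$. The first moves the iterate off the local maximum of the double-well loss, and the second can put it back exactly.

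We need some preparation. The segment $[-2,2]e_1$ is invariant and hence carries the stationary law, so we may take $d=1$ and $K=[-2,2]$. The steps with $\zeta=0$ are
$$g_i(x)=xe^{\phi_i(\eta,x)},\qquad \phi_i(\eta,x)=\log\Big(1-\eta+\frac{2\eta i}{1+x^2}\Big).$$
They are odd and increasing, map each of $[-1,1]$ and $[-2,2]$ into itself, and satisfy
$$0<1+x\,\partial_x\phi_i\le1.\tag{3.2}$$

For a word $w=(i_1,\dots,i_n)$ of length $|w|=n\ge0$, let $g_w=g_{i_n}\circ\dots\circ g_{i_1}$, and let $p_w$ be its probability. Write $\varphi=\varphi_+-\varphi_-$, where $\varphi_+=x^2/2$ and $\varphi_-$ is $0$ or $p\log(1+x^2)$. Define
$$h_\pm(\eta,x)=\sum_wp_w\varphi_\pm(g_w(x)),\qquad h=h_+-h_-.$$
These functions are even in $x$. Since $m_2<1$, they are $O(x^2)$ on $\mathbb R$, locally uniformly in $\eta$. We often omit their first argument.

Fix $\eta_*\in(0,1/4)$ and $2<s<s'<\kappa(\eta_*)$. Choose $I=[\eta_-,\eta_+]\subset(0,1/4)$ around $\eta_*$ so small that $L_0=1-\eta_-$ and $L_1=1+\eta_+$ satisfy $(1-p)L_0^{s'}+pL_1^{s'}<1$. Put
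$$L_w=\prod_{j\le n}L_{i_j},\qquad L_w^*=\max_{0\le n'\le n}\prod_{j\le n'}L_{i_j},\qquad \theta_w=\min(1,L_w).$$
The symbol $\langle w\rangle$ denotes a bound $C(1+|w|)^C$. Its constant may change from line to line and may depend on $I$ and on the orders of derivatives.

Among words of length $n$, the mean of $(L_w^*)^{s'}$ is bounded by a convergent geometric series, and the mean of $\theta_w\le L_w$ decays exponentially. Hölder's inequality gives
$$\sum_wp_w\langle w\rangle\,\theta_w(L_w^*)^s<\infty.\tag{3.3}$$

**Lemma 1.** *Let $\psi$ be smooth with $\psi(0)=0$. For all $a,b\ge0$, on $I\times[-2,2]$,*
$$|\partial_\eta^b\partial_x^a(\psi\circ g_w)|\le\langle w\rangle\,\theta_w(L_w^*)^a,\tag{3.4}$$
$$|\partial_\eta^b\partial_x^a(\psi\circ g_w)|\le\langle w\rangle\,|x|^{-a}|g_w(x)|\qquad(x\ne0).\tag{3.5}$$

*Proof.* Fix $x$ and $\varrho>0$ with $|x|\le\varrho\le\max(|x|,1/L_w^*)$. Then $g_w(x+\varrho v)=(x+\varrho v)e^{\ell_n}$, where
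$$\ell_0=0,\qquad \ell_j=\Phi_j(\ell_{j-1},\eta,v),\qquad \Phi_j(\ell,\eta,v)=\ell+\phi_{i_j}\big(\eta,(x+\varrho v)e^\ell\big).$$
At $v=0$ we have $|x|e^{\ell_j}\le2$ and $e^{\ell_j}\le L_w^*$, so $\varrho e^{\ell_j}\le2$. Along this orbit, each derivative of $\Phi_j$ of positive order is therefore bounded uniformly in $j,w,x,\varrho$. Also $0<\partial_\ell\Phi_j\le1$ by (3.2).

By the chain rule and induction on $q\ge1$, the derivatives of order $q$ of $\ell_j$ in $(\eta,v)$ are $O(n^{2q-1})$ at $v=0$. Indeed, each step increases their modulus by at most $O(n^{2q-2})$. Consequently
$$|\partial_\eta^b\partial_x^a(\psi\circ g_w)|\le\langle w\rangle\,\varrho^{-a}\cdot\varrho e^{\ell_n}.$$
Since $\varrho e^{\ell_n}\le2\theta_w$, the largest allowed $\varrho$ gives (3.4). The choice $\varrho=|x|$ gives (3.5). ∎

Summing (3.5), and using $L_w\le\theta_wL_w^*$ with (3.3), shows that $h_\pm$ is smooth for $x\neq0$ and
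$$|\partial_\eta^b\partial_x^ah_\pm|\le C|x|^{1-a}.\tag{3.6}$$
For $0<t<1$, split any of $h_+,h_-,h$ as $h^\flat+h^\sharp$, where $h^\flat$ collects the words with $L_w^*\le1/t$. By (3.3) and (3.4),
$$|\partial_\eta^b\partial_x^ah^\flat|\le C(1+t^{s-a})\quad(a\ge0),\qquad |\partial_\eta^b\partial_x^ah^\sharp|\le Ct^{s-a}\quad(a\le1).\tag{3.7}$$
This lets us replace differences in $\eta$ by differences in $x$.

**Lemma 2.** *Let $k\ge s+1$ be even, and choose $t_0\in(0,1)$ with $\eta_*\pm kt_0/2\in I$. Let $\gamma:I\to[-1,1]$ be smooth, $N=1+\|\gamma\|_{C^k}$ and $V=\gamma'(\eta_*)$. For $0<t\le t_0$,*
$$\big|\Delta_t^k[h(\cdot,\gamma(\cdot))](\eta_*)-\Delta^k_{|V|t}[h(\eta_*,\cdot)](\gamma(\eta_*))\big|\le CN^Ct^{s+1},$$
*with $C$ independent of $\gamma$ and $t$.*

*Proof.* If $Nkt>1$, the claim follows from $|h|\le Cx^2$. Otherwise all arguments below lie in $[-2,2]$. We must bound $\Delta_t^ke(0)$, where
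$$e(\tau)=h(\eta_*+\tau,\gamma(\eta_*+\tau))-h(\eta_*,\gamma(\eta_*)+V\tau),\qquad|\tau|\le kt/2.$$
Split $e=e^\flat+e^\sharp$ according to $h=h^\flat+h^\sharp$. The first arguments differ by $O(t)$ and the second by $O(Nt^2)$. Thus (3.7) gives $|e^\sharp|\le CNt^{s+1}$.

In $\partial_\tau^ke^\flat$, the terms with at most $k-1$ derivatives in $x$ are $O(N^kt^{s+1-k})$. The remaining terms are
$$\partial_x^kh^\flat(\eta_*+\tau,\gamma(\eta_*+\tau))\,\gamma'(\eta_*+\tau)^k-\partial_x^kh^\flat(\eta_*,\gamma(\eta_*)+V\tau)\,V^k.$$
By (3.7), this difference is at most $CN^{k+1}(t\cdot t^{s-k}+t^2\cdot t^{s-k-1})$ in modulus. Now use $|\Delta_t^ke^\flat(0)|\le t^k\sup|\partial_\tau^ke^\flat|$. ∎

The next lemma supplies the sign that prevents cancellation. Fix an even $k>\kappa(\eta_*)+1$. At $\eta=\eta_*$, put
$$D_t=(-1)^{k/2+1}\Delta_t^k,\qquad \omega_\pm(t)=D_th_\pm(0),\qquad J_\pm(\sigma)=\int_0^\infty\omega_\pm(t)\,t^{-1-\sigma}dt.$$

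**Lemma 3.** *(i) For $x\in\mathbb R$ and $t,V\ge0$,*
$$|D_th_\pm(x)|\le\omega_\pm(t),\qquad \omega_\pm(Vt)\le C(1+V)^k\omega_\pm(t).$$
*(ii) For $2<\sigma<\kappa(\eta_*)$, we have $J_-(\sigma)\le(1-\eta_*/2)J_+(\sigma)<\infty$. Moreover, $J_+(\sigma)\to\infty$ as $\sigma\uparrow\kappa(\eta_*)$.*

*Proof.* Write $\eta=\eta_*$. We use Bernstein functions vanishing at zero, that is, functions
$$H(y)=cy+\int_0^\infty(1-e^{-\lambda y})\,\Pi_H(d\lambda),\qquad y\ge0,$$
with $c\ge0$ and $\Pi_H\ge0$. This representation is unique, and the class is closed under composition and convergent sums. Each such $H$ is the Laplace exponent of a subordinator $(T_\lambda)$, meaning that $\mathbb Ee^{-yT_\lambda}=e^{-\lambda H(y)}$ [19, Chapters 3 and 5].

**Step 1: Positivity.**

We have $g_i(x)^2=G_i(x^2)$, where
$$G_i(y)=(1-\eta)^2y+4\eta i\,\beta(y),\qquad \beta(y)=\frac{(1-\eta)y}{1+y}+\frac{\eta y}{(1+y)^2}.$$
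Both $\beta$ and $\alpha(y)=\log(1+y)$ are Bernstein functions with $c=0$, and
$$\Pi_\beta(d\lambda)=(1-2\eta+\eta\lambda)e^{-\lambda}d\lambda,\qquad \Pi_\alpha(d\lambda)=\lambda^{-1}e^{-\lambda}d\lambda.$$
Hence every composition $G_w$ is Bernstein, and $h_\pm(x)=H_\pm(x^2)$ with $H_\pm$ Bernstein.

For a standard normal variable $Y$ we have $e^{-\lambda x^2}=\mathbb E\cos(\sqrt{2\lambda}\,Yx)$. Since $k>2$,
$$D_th_\pm(x)=\int\mathbb E\Big[\big(2\sin(\sqrt{\lambda/2}\,Yt)\big)^k\cos(\sqrt{2\lambda}\,Yx)\Big]\,\Pi_{H_\pm}(d\lambda).$$
This proves (i), because $\mathbb E\sin^k(uY)$ is comparable to $\min(1,|u|)^k$. With $q=\sigma/2$ and $N_q(H)=\int\lambda^q\,\Pi_H(d\lambda)$, it also gives
$$J_\pm(\sigma)=c_\sigma N_q(H_\pm),$$
where $c_\sigma$ is positive and continuous on $(0,k)$.

By (3.7), $\omega_\pm(t)=O(t^s)$ as $t\to0$, for any $s<\kappa(\eta)$. Also $\omega_\pm(t)=O(t^2)$ for large $t$. So $J_\pm(\sigma)$ is finite for $2<\sigma<\kappa(\eta)$.

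**Step 2: Comparison of the two parts.**

Separating the last letter of each word gives
$$(2\eta-\eta^2)\sum_wp_wG_w(y)=y+4\eta p\sum_wp_w\beta(G_w(y)).$$
Therefore
$$N_q(H_+)=\frac p{1-\eta/2}\sum_wp_wN_q(\beta\circ G_w),\qquad N_q(H_-)\le p\sum_wp_wN_q(\alpha\circ G_w).\tag{3.8}$$

Let $(T_\lambda)$ have Laplace exponent $G_w$, and set $e(\lambda)=\mathbb ET_\lambda^q$. This is finite because $G_w$ is smooth at $0$. For $H\in\{\alpha,\beta\}$,
$$H(G_w(y))=\int\mathbb E(1-e^{-yT_\lambda})\,\Pi_H(d\lambda),\qquad\text{so}\qquad N_q(H\circ G_w)=\int\frac{e(\lambda)}\lambda\,\lambda\Pi_H(d\lambda).$$
Since $q>1$ and $T$ has independent, stationary, nonnegative increments, $e(\lambda+u)-e(\lambda)$ is nondecreasing in $\lambda$. Thus $e$ is convex with $e(0)=0$, and $e(\lambda)/\lambda$ is nondecreasing.

The measure $\lambda\Pi_\alpha$ is the Gamma law of shape $1$. The measure $\lambda\Pi_\beta$ is a mixture of the Gamma laws of shapes $2$ and $3$, so it is stochastically larger. Hence $N_q(\alpha\circ G_w)\le N_q(\beta\circ G_w)$, and (3.8) gives $J_-\le(1-\eta/2)J_+$.

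Finally, Jensen's inequality gives $e(\lambda)\ge(\lambda G_w'(0))^q$. Since $G_w'(0)=g_w'(0)^2$,
$$N_q(H_+)\ge pN_q(\beta)\sum_wp_w\,g_w'(0)^\sigma=\frac{pN_q(\beta)}{1-m_\sigma(\eta)}.$$
This diverges as $\sigma\uparrow\kappa(\eta)$. ∎

A kick from $0$ lands at $\pm\eta$. Let $y_w(\eta)$ be the value of $g_w$ at $x=\eta$, and put $\gamma_w(\eta)=y_w(\eta)-\eta$. An opposite kick returns the iterate to $0$ precisely when $\gamma_w(\eta)=0$.

**Lemma 4.** *The simple zeros of the functions $\gamma_w$ are dense in $(0,1/4)$.*

*Proof.* Fix $\bar\eta$ and a compact interval around it in $(0,1/4)$. Let $x_j(\eta)=g_1^{-j}(\eta)$. On $[0,1/4]$ we have $g_1'\ge1+\eta/2$ and $|\partial_\eta g_1(x)|\le x$. So, for some $\theta<1$, we have $0<x_j\le\theta^j$ and $|x_j'|\le(j+1)\theta^j$ on the interval. It follows that
$$\log(\eta/x_j)=\sum_{a=1}^j\phi_1(\eta,x_a)=j\log(1+\eta)+O(1),$$
with the remainder bounded in $C^1$.

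Let $w$ consist of $n$ zeros followed by $j$ ones. Then $\gamma_w=g_1^j((1-\eta)^n\eta)-g_1^j(x_j)$ is a smooth positive multiple of
$$\tfrac nj\log(1-\eta)+\tfrac1j\log(\eta/x_j).$$
Let $j\to\infty$ with $n/j\to A=-\log(1+\bar\eta)/\log(1-\bar\eta)$. The displayed function converges in $C^1$ to $A\log(1-\eta)+\log(1+\eta)$. This limit is strictly concave and vanishes at $0$ and $\bar\eta$, so its zero at $\bar\eta$ is simple. Hence $\gamma_w$ has a simple zero tending to $\bar\eta$. ∎

**Lemma 5.** *The coefficient $F_2$ of $\epsilon^2$ in $F(\eta,\epsilon)$ satisfies $r(F_2,\eta)\le\kappa(\eta)$ for every $\eta\in(0,1/4)$.*

*Proof.* The set where $r(F_2,\eta)>\kappa(\eta)$ is open. By Lemma 4, it suffices to treat a simple zero $\eta_*$ of some $\gamma_{w_*}$. Write $\kappa=\kappa(\eta_*)$. Take $s=\kappa-\frac12$, and choose $I,k,t_0$ as above.

**Step 1: A formula for $F_2$.**

The transition operator is $P+\epsilon PQ$, where
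$$P\psi=(1-p)\,\psi\circ g_0+p\,\psi\circ g_1,\qquad Q\psi(y)=\tfrac12\psi(y+\eta)+\tfrac12\psi(y-\eta)-\psi(y).$$
By Step 1 of Proposition 2, the solution of $(I-P-\epsilon PQ)\psi=\varphi-F$ with $\psi(0)=0$ is a power series $\sum\epsilon^m\psi_m$ in $C^1(K)$. It is even, by uniqueness. Comparing coefficients gives
$$(I-P)\psi_0=\varphi-F_0,\qquad (I-P)\psi_m=PQ\psi_{m-1}-F_m\quad(m\ge1).$$
Both $g_i$ fix $0$, so evaluation at $0$ gives $F_0=0$ and $F_m=\psi_{m-1}(\eta)$. Since $P^n\psi_m\to0$, each equation is solved by summing the powers of $P$. Thus $\psi_0=h$ and $\psi_1=\sum_{n\ge1}P^n(Qh-h(\eta))$. We obtain
$$F_2(\eta)=\sum_{|w|\ge1}p_w\Big[\tfrac12h(y_w+\eta)+\tfrac12h(y_w-\eta)-h(\eta)-h(y_w)\Big].\tag{3.9}$$

**Step 2: Removing the smooth terms.**

We have $0<y_w\le\theta_w$, and (3.5) bounds each derivative of $y_w$ by $\langle w\rangle y_w$. By (3.6), each derivative of $\eta\mapsto h(\eta,y_w(\eta))$ is then bounded by $\langle w\rangle\theta_w$.

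If $L_w\le\frac12$, then $y_w\le\eta/2$. The function $\frac12h(y+\eta)+\frac12h(y-\eta)-h(\eta)$ is smooth in $(\eta,y)$ for $0\le y\le\eta/2$ and vanishes at $y=0$. So the same bound holds for the whole bracket in (3.9).

Let $\mathcal W$ be the set of nonempty words with $L_w>\frac12$. For these words $\theta_w>\frac12$, so the bound also holds for $h(y_w+\eta)$ and $h(\eta)$. By (3.3),
$$F_2(\eta)-\frac12\sum_{w\in\mathcal W}p_w\,h(\eta,\gamma_w(\eta))\in C^\infty(I),\qquad \sum_{w\in\mathcal W}p_w\langle w\rangle<\infty.$$
Put $V_w=|\gamma_w'(\eta_*)|\le\langle w\rangle$. Lemma 2 now gives, for $0<t\le t_0$,
$$D_tF_2(\eta_*)=\frac12\sum_{w\in\mathcal W}p_w\,D_{V_wt}h(\gamma_w(\eta_*))+O(t^{\kappa+1/2}).\tag{3.10}$$

**Step 3: The singular terms.**

Let $\mathcal C=\{w\in\mathcal W:\gamma_w(\eta_*)=0\}$. It contains $w_*$, because $y_{w_*}(\eta_*)=\eta_*$ forces $L_{w_*}\ge1$.

Fix $\tau>0$. By Lemma 3(i), the terms of (3.10) outside a suitable finite set of words contribute at most $\tau(\omega_++\omega_-)(t)$ in total. Each of the finitely many remaining terms with $w\notin\mathcal C$ is $O(t^k)$, since $h$ is smooth away from $0$. Hence
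$$D_tF_2(\eta_*)\ge\frac12\sum_{w\in\mathcal C}p_w(\omega_+-\omega_-)(V_wt)-\tau(\omega_++\omega_-)(t)-C_\tau t^{\kappa+1/2}.$$

Since $\omega_\pm(t)\le Ct^2$, we have, uniformly for $\kappa-1\le\sigma<\kappa$,
$$\int_0^{t_0}\omega_\pm(Vt)\,t^{-1-\sigma}dt=V^\sigma J_\pm(\sigma)+O(V^2).$$
Lemma 3(ii) therefore gives
$$\int_0^{t_0}D_tF_2(\eta_*)\,t^{-1-\sigma}dt\ge\Big(\frac{\eta_*}4\,p_{w_*}V_{w_*}^\sigma-2\tau\Big)J_+(\sigma)-C'_\tau.$$
As $V_{w_*}>0$, we can choose $\tau$ so small that the right side tends to infinity when $\sigma\uparrow\kappa$. If $r(F_2,\eta_*)>\kappa$, the left side would stay bounded. ∎

We can now prove the two theorems.

*Proof of Theorem 1.* Proposition 1 gives the first half of (iii). It also gives $r(\eta,\epsilon)\ge\kappa(\eta)-1\ge1/\eta$.

Fix $\eta\in(0,1/4)$ and let $l=\lceil1/\eta\rceil+1$. Both $(l-1)\eta$ and $l\eta$ lie in $[1,\frac32]$. On this interval the convex function $\frac9{10}e^{-u}+\frac1{10}e^u$ is less than $\frac23$. By (3.1), condition (2.3) holds with $\rho=\frac32$, which is independent of $\eta$.

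By Lemma 5, Proposition 2 applies with $m=2$ and any $\sigma>\kappa(\eta)$. Part (b) with $\sigma=3/\eta$ completes (ii). Part (c) with $\kappa(\eta)<\sigma<s<k$ completes (iii).

Finally, apply part (a) at each rational $\eta$. For $\epsilon$ outside one polar set, $r(\eta,\epsilon)$ is finite at every rational $\eta\in(0,1/4)$. This proves (i). ∎

*Proof of Theorem 2.* Take $\varphi=f$, choose $\epsilon$ outside the polar set just obtained, and put $\nu_*=\nu_\epsilon$. Apply Proposition 2 to the mixtures $(1-z)\nu_*+z\nu$, with the two expected losses as test functions. Then $F(\eta,z)$ is the long-run loss of the mixture, and $r(F_0,\eta)<\infty$ at every rational $\eta\in(0,\eta_0)$. By part (a) with $m=0$, the same holds for $F(\cdot,z)$ for all $z$ outside a polar set. Set $\delta=1-z$. ∎

## 4 Discussions

The singularities of Theorem 1 are invisible both to the diffusion approximation and to expansions at $\eta=0$. We make both statements precise.

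### 4.1 Significance for the diffusion approximation

Take $d=1$ and $\epsilon\in(0,1]$, so that $\Sigma=\epsilon+p(1-p)\mathsf b^2$. Let $\Lambda$ be either $\Sigma$ or, as in [14], a smooth nonnegative function of compact support that equals $\Sigma$ on $K$.

**Proposition 3.** *The long-run loss of (1.3), with coefficient $\Lambda$ and initial point in $K$, is real analytic in $\eta>0$. Moreover, there is a model with two strongly convex losses that has the same $f$ and $\Sigma$ as $\nu_\epsilon$, and whose long-run loss is $C^\infty$ on $(0,1/4)$.*

*Proof.* Let $J$ be the component of $\{\Lambda>0\}$ containing $K$, and let $V(x)=\int_0^xf'/\Lambda$. We have $xf'(x)\ge\frac45x^2$, the function $\Lambda$ is bounded, and $\Lambda$ vanishes at least quadratically at a finite endpoint of $J$. So $V$ grows at least like $cx^2$ at an infinite endpoint, and at least like $c$ over the distance to a finite one.

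The scale density of the diffusion is at least $e^{2V/\eta}$. The diffusion is therefore recurrent in $J$, with invariant density proportional to
$$\frac1{\Lambda(x)}\exp\Big(-\frac{2V(x)}\eta-\int_0^x\frac{f'f''}\Lambda\Big).$$
The last integral is nonnegative, and $(1+|f|)\Lambda^{-1}e^{-cV}$ is integrable on $J$ for every $c>0$. Hence the integrals of this density against $1$ and $f$ are holomorphic for $\operatorname{Re}\eta>0$. Their ratio is analytic for $\eta>0$.

For the second claim, sample with equal probability two losses with mean $f$ and derivatives $f'\pm\sqrt\Sigma$. Since $f''\ge\frac45$ and $|(\sqrt\Sigma)'|\le2\sqrt{p(1-p)}=\frac35$, both are strongly convex. Assumption 1 holds with $M=\frac{13}8$ and $\eta_0=\frac14$. Proposition 1 applies. ∎

Thus one diffusion approximates two instances of SGD to order $\eta^2$ for all time. The long-run loss of one is smooth in the step size, while that of the other is nowhere smooth.

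### 4.2 Discussion on the small step limit

Nowhere smoothness is compatible with an asymptotic expansion to all orders at $\eta=0$. In particular, it does not obstruct extrapolation of any fixed order.

**Proposition 4.** *For every model and every $k\ge1$, the derivative $F^{(k)}$ exists and is bounded on some interval $(0,\eta_k)$.*

*Proof.* By (2.1), for small $\eta$ we have $m_a\le1-\mu\eta/2$ for $1\le a\le2k+1$. Put $\mathcal A_\eta=(\mathcal S-I)/\eta$. If $\mathcal A_\eta\psi=c-g$ with $c$ constant, then $c=\pi_\eta(g)$. By (2.2) and induction on $a$, uniformly for small $\eta$,
$$|c|+\sum_{a=1}^l[\psi]_a\le C\|g\|_l,\qquad 0\le l\le2k.\tag{4.1}$$
The formula
$$\mathcal A_\eta\psi(x)=-\mathbb E\int_0^1\nabla f(x;\xi)\cdot\nabla\psi(x-\tau\eta\nabla f(x;\xi))\,d\tau$$
gives $\|(\partial_\eta^j\mathcal A_\eta)\psi\|_l\le C\sum_{a=1}^{l+j+1}[\psi]_a$, again uniformly.

By the proof of Proposition 1, the function $\psi=\eta\sum_n(U^n-U^n(0))$ is jointly $C^{2k}$ for small $\eta>0$. It solves $\mathcal A_\eta\psi=F-\varphi$, so for $1\le b\le k$,
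$$\mathcal A_\eta\partial_\eta^b\psi=F^{(b)}-\sum_{j=1}^b\binom bj(\partial_\eta^j\mathcal A_\eta)\,\partial_\eta^{b-j}\psi.$$
Applying (4.1) with $l=2(k-b)$ successively for $b=0,\dots,k$ bounds $|F^{(b)}|+\sum_{a=1}^{2(k-b)}[\partial_\eta^b\psi]_a$ uniformly. ∎

### 4.3 Extensions and possible future work

Our method does not identify the exceptional weights. The value $\epsilon=0$ is exceptional in Theorem 1, because then $F=0$. We do not know whether it is the only one, and we cannot certify any prescribed rational weight. The upper bound of order $1/\eta$ is likewise a bound in measure over $\epsilon$ at each step size. Finally, Theorem 2 uses one particular contaminating model. It would be interesting to characterize all finite families of losses for which almost every admissible choice of weights gives a nowhere smooth long-run loss.
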